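# A Sampling Proof of the Integral Upper Bound for Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Kainen and Kůrková that bounds the variation of an infinite network, and the error of its approximation by $n$ units, by means of the $\mathcal L^1$-norm of its output weights. All the bounds are obtained from one random network and one lemma on averages of real numbers. No separation theorem, description of a dual space, or earlier approximation theorem is used. The argument covers both the $\mathcal L^q$-spaces and all Banach spaces with bounded evaluation functionals.

## 1 Introduction

A function of the form $f(x)=\int_Y w(y)\phi(x,y)\,d\mu(y)$ can be viewed as the output of a network with one hidden unit for each parameter $y$. Kainen and Kůrková (2009, theorems 4–7) proved that the variation of $f$ with respect to these units is at most $\|w\|_{\mathcal L^1}$. They deduced bounds on the error of approximating $f$ with $n$ units. Their result holds in $\mathcal L^q$-spaces and in Banach spaces with bounded evaluation functionals. Its proof, following Girosi and Anzellotti (1993), rests on the Bochner integral. Related estimates appear in Kůrková, Kainen, and Kreinovich (1997), Gnecco and Sanguineti (2011), Kainen and Vogt (2013), and Siegel and Xu (2023).

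The shortest earlier route to the whole theorem that we know is the separation argument of Kůrková (2012), supplemented by standard results. It has three stages.

1. Every bounded linear functional is shown to commute with the integral defining $f$. In $\mathcal L^q$, this uses the description of the dual space and Fubini's theorem. In a general space with bounded evaluations, it uses Bochner integration.
2. The Hahn–Banach theorem places $f$ in a multiple of the closed symmetric convex hull of the units.
3. The function $f$ is replaced by a nearby finite combination, which is then reduced to $n$ terms. In Hilbert spaces, this is the theorem of Maurey (see Pisier, 1981), Jones (1992), and Barron (1993). In $\mathcal L^q$, one uses the theorem of Darken, Donahue, Gurvits, and Sontag (1993), or Maurey's random sampling together with a type inequality (see, e.g., Ivanov & Kadets, 2026).

We show that the sampling in the third stage, applied to the integral itself, can do the work of all three. The error is estimated at one input $x$ at a time, where it is a real number, and is then integrated over $x$. In spaces with bounded evaluations, a telescoping sum takes the place of this integration. The bound on variation follows because the error tends to zero.

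The ingredients are classical. The random network is Maurey's. The closest precedent is Barron (1993, theorem 2), who combined the law of large numbers with Fubini's theorem to place Fourier integrals in a closed convex hull in $\mathcal L^2$. Our lemma is a moment estimate of the kind studied by von Bahr and Esseen (1965), proved by the usual symmetrization. The telescoping sum is a series of the kind with which Mikusiński (1978) defines the Bochner integral, although we need no theorem about that integral. The convergence it yields is a form of the law of large numbers of Mourier (1953). Our contribution is to combine these ideas into a self-contained proof of the entire theorem.

Section 2 fixes notation and constructs the random network. Section 3 proves the scalar lemma, and section 4 proves the theorem. Section 5 treats perceptrons, and section 6 compares the proof with the earlier ones. A measurability detail is checked in the appendix.

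## 2 Outline of the Approach

Let $(\mathcal X,\|\cdot\|)$ be a Banach space of real functions, or of classes of such functions, on a set $\Omega$. For a bounded nonempty $G\subset\mathcal X$, write $\operatorname{span}_nG$ for the set of linear combinations of $n$ elements of $G$, and $\|f-\operatorname{span}_nG\|$ for the distance from $f$ to this set. The *$G$-variation* of $f$ is

$$\|f\|_G:=\inf\{c>0\mid f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\}.$$

Throughout, $(Y,\mathcal S,\mu)$ is a measure space, $w\in\mathcal L^1(Y,\mu)$, and $\phi:\Omega\times Y\to\mathbb R$. We assume that the units $\Phi(y):=\phi(\cdot,y)$ belong to $\mathcal X$ and that $s_\Phi:=\sup_y\|\Phi(y)\|$ is finite. We study functions $f\in\mathcal X$ given by

$$f(x)=\int_Yw(y)\phi(x,y)\,d\mu(y),\tag{2.1}$$

and we abbreviate

$$W:=\|w\|_{\mathcal L^1(Y,\mu)},\qquad M:=s_\Phi W.$$

If $W=0$, then $f=0$ and all our bounds are trivial, so let $W>0$. Define a probability measure on $Y$ and a mapping $g:Y\to\mathcal X$ by

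$$dP:=\frac{|w|}{W}\,d\mu,\qquad g(y):=W\operatorname{sgn}(w(y))\,\Phi(y).$$

Then $\|g(y)\|\le M$. With $g_x(y):=W\operatorname{sgn}(w(y))\phi(x,y)$ and $E$ denoting expectation, equation 2.1 reads $f(x)=Eg_x$.

Draw $y_1,\dots,y_n$ independently from $P$, and form the network

$$f_n:=\frac1n\sum_{i=1}^ng(y_i).$$

For every outcome,

$$f_n\in\operatorname{span}_n\Phi(Y)\quad\text{and}\quad f_n/W\in\operatorname{conv}(\Phi(Y)\cup-\Phi(Y)).\tag{2.2}$$

For a real function $a\in\mathcal L^1(Y,P)$, denote the sampling error by

$$\Delta_na:=\frac1n\sum_{i=1}^na(y_i)-Ea.$$

Then $f_n(x)-f(x)=\Delta_ng_x$ wherever equation 2.1 holds. It remains to estimate $\Delta_n$.

## 3 Rates of Approximation of a Mean by Sample Averages

For $q\in(1,\infty)$, put $q':=q/(q-1)$ and $s:=\max(q,q')$. Thus $q/s=q-1$ for $q\le2$, and $q/s=1$ for $q\ge2$.

**Lemma 1.** *Let $a\in\mathcal L^q(Y,P)$.*

- *(i) If $q=2$, then $E|\Delta_na|^2=\big(Ea^2-(Ea)^2\big)/n$.*
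- *(ii) If $q=1$, then $E|\Delta_na|\le2E|a|$, and $E|\Delta_na|\to0$ as $n\to\infty$.*
- *(iii) If $1<q<\infty$, then $E|\Delta_na|^q\le2^qn^{-q/s}E|a|^q$.*

**Proof.** (i) Variances of independent random variables add.

(ii) The first claim is the triangle inequality. Split $a$ into the parts where $|a|\le t$ and where $|a|>t$. Applying (i) to the former and the first claim to the latter gives

$$E|\Delta_na|\le\frac t{\sqrt n}+2\int_{|a|>t}|a|\,dP.$$

Let $n\to\infty$ and then $t\to\infty$.

(iii) Take a second independent sample $y_1',\dots,y_n'$, and put $c_i:=(a(y_i)-a(y_i'))/n$. Averaging $\sum_ic_i$ over the second sample gives $\Delta_na$. Exchanging $y_i$ with $y_i'$ preserves the joint distribution and reverses the sign of $c_i$ alone. Hence, by Jensen's inequality,

$$E|\Delta_na|^q\le E\Big|\sum_ic_i\Big|^q=E|Z|^q,\qquad Z:=\sum_i\varepsilon_ic_i,$$

where the $\varepsilon_i$ are independent fair signs, independent of the samples.

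Fix $c\in\mathbb R^n$, and let $E_\varepsilon$ average over the signs. Since $E_\varepsilon Z^2=\|c\|_2^2$ and $|Z|\le\|c\|_1$,

$$E_\varepsilon|Z|^q\le
\begin{cases}
\|c\|_2^q\le\|c\|_q^q,&q\le2,\\[2pt]
\|c\|_1^{q-2}\|c\|_2^2\le n^{q-2}\|c\|_q^q,&q\ge2.
\end{cases}$$

The second line uses $\|c\|_p\le n^{1/p-1/q}\|c\|_q$ for $p=1,2$. The claim follows because $E\|c\|_q^q\le2^qn^{1-q}E|a|^q$. ∎

## 4 Upper Bounds on Variation and on Rates of Approximation

We state the result for the two classes of spaces, under the standing assumptions of section 2, and prove both statements together.

**Theorem 1.** *Let $\mathcal X=\mathcal L^q(\Omega,\rho)$, with $1\le q<\infty$ and $\rho$ $\sigma$-finite. Suppose that $\phi$ is $\rho\times\mu$-measurable and that $f\in\mathcal X$ satisfies equation 2.1 for $\rho$-a.e. $x$. Then*

$$\|f\|_{\Phi(Y)}\le\|w\|_{\mathcal L^1(Y,\mu)}.\tag{4.1}$$

*If $q>1$, then for every $n\ge1$,*

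$$\|f-\operatorname{span}_n\Phi(Y)\|\le\frac{2s_\Phi\|w\|_{\mathcal L^1(Y,\mu)}}{n^{1/s}},\tag{4.2}$$

*and if $q=2$,*

$$\|f-\operatorname{span}_n\Phi(Y)\|^2\le\frac{s_\Phi^2\|w\|_{\mathcal L^1(Y,\mu)}^2-\|f\|^2}{n}.\tag{4.3}$$

A mapping from $Y$ to $\mathcal X$ is called *measurable* if the preimages of open sets belong to $\mathcal S$.

**Theorem 2.** *Let $\mathcal X$ be a Banach space of functions on $\Omega$ in which every evaluation $u\mapsto u(x)$ is bounded. Suppose that $w\Phi:Y\to\mathcal X$ is measurable with separable range and that $f\in\mathcal X$ satisfies equation 2.1 for all $x$. Then inequality 4.1 holds. If $\mathcal X$ is a Hilbert space, inequality 4.3 also holds for every $n\ge1$.*

**Proof of Theorems 1 and 2.** A nonnegative random variable takes some value no larger than its mean. By equation 2.2, it therefore suffices to show

$$E\|f_n-f\|\to0,\qquad E\|f_n-f\|^q\le\frac{(2M)^q}{n^{q/s}},\qquad E\|f_n-f\|^2\le\frac{M^2-\|f\|^2}{n}\tag{4.4}$$

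for inequalities 4.1, 4.2, and 4.3, respectively.

*The spaces $\mathcal L^q$.* Tonelli's theorem gives

$$E\|f_n-f\|^q=\int_\Omega E|\Delta_ng_x|^q\,d\rho(x),\qquad\int_\Omega E|g_x|^q\,d\rho(x)=E\|g\|^q\le M^q.$$

In particular, lemma 1 applies to $a=g_x$ for $\rho$-a.e. $x$. For $q>1$, integrating part (iii) over $x$ gives the second assertion in equation 4.4, and hence the first. For $q=2$, integrating part (i) gives the third, since $Eg_x=f(x)$. For $q=1$, part (ii) gives the first by dominated convergence, with majorant $2E|g_x|$. This proves theorem 1.

*Spaces with bounded evaluations.* The mapping $g$ is $w\Phi$ multiplied by a measurable real function, so it too is measurable with separable range. Fix a dense sequence in $g(Y)$. For $k\ge1$, let $h_k(y)$ be its first term at distance less than $2^{-k}$ from $g(y)$, and let $h_0:=0$. Then at every $y$,

$$g=\sum_{k\ge1}(h_k-h_{k-1}),\qquad\sum_{k\ge1}\|h_k-h_{k-1}\|\le M+2.$$

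Each difference takes countably many values, each on a measurable set. List these values and sets, for all $k$ together, as pairs $(v_j,A_j)$. With $\chi_A$ the characteristic function of $A$, we have

$$g(y)=\sum_j\chi_{A_j}(y)\,v_j,\qquad\sum_j\chi_{A_j}(y)\|v_j\|\le M+2.\tag{4.5}$$

Integrating the inequality gives $\sum_jP(A_j)\|v_j\|<\infty$, so the series $u:=\sum_jP(A_j)v_j$ converges in $\mathcal X$. For any bounded linear functional $T$, equation 4.5 and dominated convergence give

$$E\,T(g)=\sum_jP(A_j)T(v_j)=T(u).\tag{4.6}$$

Taking $T$ to be evaluation at $x$ yields $f(x)=u(x)$. Thus $f=u$, and $f_n-f=\sum_j(\Delta_n\chi_{A_j})v_j$. Consequently,

$$E\|f_n-f\|\le\sum_j\|v_j\|\,E|\Delta_n\chi_{A_j}|.$$

By lemma 1(ii), the $j$th term tends to zero and is at most $2P(A_j)\|v_j\|$. Hence the sum tends to zero, which is the first assertion in equation 4.4.

If $\mathcal X$ is a Hilbert space, equation 4.6 gives $E\langle g-f,v\rangle=0$ for all $v\in\mathcal X$. For $i\ne l$, integrating first over $y_i$ then gives $E\langle g(y_i)-f,\,g(y_l)-f\rangle=0$. Therefore

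$$nE\|f_n-f\|^2=E\|g-f\|^2=E\|g\|^2-\|f\|^2\le M^2-\|f\|^2,$$

which is the third assertion. ∎

These statements contain all four theorems of Kainen and Kůrková (2009), in which $Y$ is a compact or open subset of $\mathbb R^p$ and $w\Phi$ is continuous. Their theorems 5 and 7 follow from theorem 1, which also reduces their constant $2^{1+1/\min(q,q')}$ in inequality 4.2 to $2$. Their theorems 4 and 6 follow from theorem 2. Indeed, a continuous mapping on a subset of $\mathbb R^p$ has separable range, and it is measurable when $\mathcal S$ contains the Borel sets. Their theorem 4, where $Y$ is compact, does not state this condition on $\mathcal S$, and the appendix shows that it is not needed.

Kainen and Kůrková suggested that measurability of $w$ and $\phi$ might replace continuity. Theorem 1 shows this for $\mathcal L^q$, as does the separation argument. In theorem 2, however, some further hypothesis is necessary. The following is a version of a standard counterexample to uniform laws of large numbers.

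**Example.** Let $\mathcal X$ be the space of bounded functions on $\Omega=\{1,2,\dots\}$ with the supremum norm. Let $Y=[0,1]$ with Lebesgue measure, and let $w=1$. Enumerate as $U_1,U_2,\dots$ the sets of measure at most $1/2$ that are finite unions of open intervals with rational end points. The kernel $\phi(x,y):=1-\chi_{U_x}(y)$ is bounded and jointly measurable, and equation 2.1 defines a function with $1/2\le f\le1$.

Every finite set of parameters lies in some $U_x$, so every finite network vanishes at some $x$. Hence $\|f-\operatorname{span}_n\Phi(Y)\|\ge1/2$ for all $n$, and $\|f\|_{\Phi(Y)}=\infty$.

## 5 Application to Perceptron Networks

Since theorem 1 requires no continuity, it applies to perceptrons with discontinuous activations under any finite input measure, including a measure concentrated on a training set.

**Corollary 1.** *Let $\sigma:\mathbb R\to[-1,1]$ be a Borel function, $\rho$ a finite Borel measure on $\Omega\subseteq\mathbb R^d$, and $\mu$ a Borel measure on $Y\subseteq\mathbb R^d\times\mathbb R$. Put $\phi(x,(v,b)):=\sigma(v\cdot x+b)$, and define $f$ by equation 2.1 with $w\in\mathcal L^1(Y,\mu)$. Then, in $\mathcal L^2(\Omega,\rho)$ and for every $n\ge1$,*

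$$\|f-\operatorname{span}_n\Phi(Y)\|^2\le\frac{\rho(\Omega)\|w\|_{\mathcal L^1(Y,\mu)}^2-\|f\|^2}{n}.$$

**Proof.** The kernel is jointly measurable, $f$ is measurable and bounded by $W$, and $s_\Phi^2\le\rho(\Omega)$. Apply theorem 1. ∎

For the Heaviside activation and odd $d$, representations of smooth, rapidly decaying functions in this form were obtained by Ito (1991) and Kůrková et al. (1997).

## 6 Conclusion

The integral upper bound follows from estimating the mean error of a single random network. Apart from elementary inequalities, the proof uses the theorems of Tonelli and Fubini, scalar dominated convergence, and the completeness of $\mathcal X$.

Compared with the original proof, it needs no refining partitions of $Y$, exhaustion by compact sets, lemma on limits of variations, or convergence theorem for Bochner integrals. Compared with the separation proof, it needs neither the Hahn–Banach theorem nor the dual of $\mathcal L^q$. Once those two results are granted, separation is also a quick way to obtain inequality 4.1 alone in $\mathcal L^q$. Both earlier proofs, however, must then invoke separate approximation theorems for the rates. Here the rates are proved in full, and the same calculation gives the bound on variation.

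## Appendix: Measurability for Compact Parameter Sets

Let $\mathcal X$ have bounded evaluations, let $Y$ be compact, and let $w\Phi$ be continuous. Suppose only that each function $y\mapsto w(y)\phi(x,y)$ is $\mathcal S$-measurable, as equation 2.1 requires. We check that $w\Phi$ is measurable.

The set $K:=(w\Phi)(Y)$ is compact in norm. The topology of pointwise convergence is Hausdorff and weaker than the norm topology, so the two coincide on $K$. Each relatively open subset of $K$ is therefore a union of sets

$$\{u\in K\mid u(x_1)\in I_1,\dots,u(x_m)\in I_m\},$$

where $I_1,\dots,I_m$ are open intervals. Since $K$ is a separable metric space, countably many of these sets suffice. Each has its preimage under $w\Phi$ in $\mathcal S$, which proves the claim.
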